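\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square,numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Mcal}{\mathcal{M}}

\title{How Wide Must a Factor Node Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A factor graph neural network (FGNN) collects information at a factor by a coordinatewise maximum. We ask how many coordinates must be aggregated, in total over all layers, for exact inference. For the budget factor that allows at most $k<n/2$ of $n$ binary variables to be on, the answer is $\Theta(k\log(n/k))$. Two ReLU layers of polynomial size compute the Max-Product messages at this width, and no continuous FGNN of any depth finds the MAP assignment with asymptotically less. The optimal width of a single layer equals the optimal number of tests in a $k$-disjunct group testing design, whenever that number is at most $n-k$. Hence a second layer can reduce the width from $n-o(n)$ to $O(\sqrt n\log n)$. We then determine the optimal width of every real-valued cardinality factor up to absolute constants. Tensor rank does not predict it: a maximum of two rank-1 tensors can need width $n-1$.
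\end{abstract}

\section{Introduction}

Higher order factors let a graphical model express constraints on many variables at once. Zhang, Wu and Lee \citep{zwl} brought such factors into graph neural networks with the factor graph neural network (FGNN), and showed that it can run Max-Product Belief Propagation. Their construction writes a potential as a maximum of rank-1 tensors. Since the network aggregates by maximization, the construction gives each variable its own block of coordinates at the factor node. The width of that node therefore grows with both the order and the rank of the factor.

The factor in their synthetic experiments is a bad case for this construction. It is the budget factor, which allows at most $k$ of its $n$ variables to take state $1$, and its rank is at least $\binom nk$. This leads to our question: \emph{how wide does a factor node really have to be, and does the answer depend on the number of layers?} Sending every input separately takes $n$ coordinates. To use fewer, variables must share coordinates, and a shared coordinate keeps only its largest entry. On the other hand, a coordinate carries a whole real number, so counting bits gives no lower bound.

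In this paper we answer the question for budget factors and for all cardinality factors. For a budget factor, one layer is equivalent to non-adaptive group testing, and needs about $k^2\log n$ coordinates when $k$ is small. Two layers need $\Theta(k\log(n/k))$ coordinates in total, and further layers save at most a constant factor (Theorem~\ref{thm:budget}). For a general cardinality factor the optimal total is either $\Theta(n)$ or $\Theta(\kappa+\gamma\log(n/\gamma))$, where $\kappa$ and $\gamma$ are two integers read off from the potential (Theorem~\ref{thm:card}).

Both directions turn on continuity. A network that could branch would find the largest input, remove its owner and repeat, at a cost independent of $n$. A continuous network cannot break ties in this way. We make this quantitative with a lower bound that holds for every factor at every depth. For the matching upper bound, we show that a continuously changing set of $m$ variables can be given private coordinates out of only $6m$, by a piecewise linear rule.

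\section{Background}

\subsection{Max-Product Messages and Cardinality Factors}

We identify an assignment of $n$ binary variables with the set $S\subseteq[n]$ of variables in state $1$. A factor is a log-potential $\theta:2^{[n]}\to\R\cup\{-\infty\}$ under which both states of each variable are feasible. Variable $i$ holds an input $u_i\in\R$, the difference between the two entries of its incoming message. Write $u(S)=\sum_{i\in S}u_i$. A \emph{MAP set} maximizes $\theta(S)+u(S)$. The Max-Product message to $i$, again as a difference, and the resulting belief are
\begin{equation}\label{eq:msg}
\mu_i(u)=\max_{S\ni i}\big[\theta(S)+u(S\setminus\{i\})\big]-\max_{S\not\ni i}\big[\theta(S)+u(S)\big],\qquad b_i=u_i+\mu_i .
\end{equation}
If the MAP set is unique, then $b_i$ is positive on it and negative off it.

A \emph{cardinality factor} is $\theta(S)=F(|S|)$ with $F:\{0,\dots,n\}\to\R$. The \emph{budget factor} $B_{n,k}$ is $0$ when $|S|\le k$ and $-\infty$ otherwise. We write $a_+=\max(a,0)$, and $v_{(r)}$ for the $r$-th largest entry of a vector $v$. Logarithms are base $2$, and all implied constants are absolute.

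\subsection{Related Works}

Max-Product constructions for FGNN appear in \citep{zwl} and its journal version \citep{jmlr}, and build on the decomposition of \citep{kk}. When all inputs are in one place, the messages of a cardinality factor can be found by sorting \citep{gupta,hop}. Our concern is the cost of getting the inputs through the aggregator.

For set networks, the output of a max pooling layer of width $w$ is determined by at most $w$ critical points \citep{pointnet}, and universality requires width at least the size of the set \citep{wagstaff}. Our linear lower bounds (Proposition~\ref{prop:linear}) adapt the critical point idea. Related dimension bounds for monotone set embeddings and Janossy pooling are in \citep{mas,janossy}. The depth and width bounds for graph neural networks in \citep{loukas,edge} count bits, whereas we allow unlimited precision.

The closest ideas come from group testing. A family of subsets of $[n]$, called pools, is \emph{$k$-disjunct} if for every $b\in[n]$ and every set $S$ of at most $k$ other elements, some pool contains $b$ and misses $S$ \citep{ks}. Let $t(n,k)$ be the least size of such a family. It is known that $t(n,k)=O(k^2\log n)$, that $t(n,k)=\Omega(k^2\log n/\log k)$ for $k\ge2$ and $n\ge k^3$, and that $t(n,k)=n$ for $k<n\le\binom{k+2}2$ \citep{dr,furedi}. Two stages of tests reduce the cost to $O(k\log(n/k))$ \citep{dgv}, and we reuse the first stage of that scheme. Its second stage selects tests discontinuously, so a network cannot run it.

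Ben-Asher and Newman \citep{bn} proved a $\Theta(k\log(n/k))$ bound for the threshold function in decision trees with AND and OR queries. This is the Boolean counterpart of our bound, but it does not transfer to real-valued answers. With adaptive max-plus tests, for example, $3k+1$ tests find $k$ defectives among any number of items \citep{tropical}. Adaptive continuous measurements are likewise very powerful when they may depend discontinuously on earlier answers \citep{knu}. We show that continuity in the earlier answers brings the factor $\log(n/k)$ back.

\section{The Width of a Factor Node}

We first define the quantity to be bounded. We then treat budget factors, and finally general cardinality factors. Proofs are in the supplementary file.

\subsection{FGNN on a Single Factor}

An FGNN layer \citep{zwl} is a Variable-to-Factor (VF) module followed by a Factor-to-Variable (FV) module,
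\[
g_c\leftarrow\max_{i}\ \Qcal_{\rm VF}(t_{ci})\,\Mcal_{\rm VF}([g_c,f_i]),\qquad
f_i\leftarrow\max_{c}\ \Qcal_{\rm FV}(t_{ci})\,\Mcal_{\rm FV}([g_c,f_i]).
\]
Here $g_c$, $f_i$ and $t_{ci}$ are factor, variable and edge features, $\Qcal$ outputs a matrix, $\Mcal$ outputs a vector, and the maxima run over neighbors. Take the graph with one fixed factor and $n$ variables, where $f_i$ starts as $u_i$. By induction on the layers, an $L$-layer network has the form
\begin{equation}\label{eq:model}
g^\ell=\max_{i\in[n]}\phi^\ell_i(u_i,g^1,\dots,g^{\ell-1})\in\R^{w_\ell}\quad(1\le\ell\le L),\qquad
o_i=\psi_i(u_i,g^1,\dots,g^L),
\end{equation}
with continuous maps $\phi_i^\ell$ and $\psi_i$. Residual links and nodewise fully connected layers preserve this form.

Conversely, every system \eqref{eq:model} is an FGNN with continuous modules and one-hot edge features. In a VF module, $\Mcal$ stacks the $n$ maps and $\Qcal$ selects the $i$-th. Each FV module appends $g^\ell$ to $f_i$, and the last one also applies $\psi_i$. If the maps are ReLU networks of polynomial size, so are the modules.

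We call a coordinate of $g^\ell$ a \emph{channel}, and the corresponding coordinate of $\phi_i^\ell$ the \emph{bid} of variable $i$. The \emph{total width} is $\sum_\ell w_\ell$. The network \emph{simulates} $\theta$ if $o_i=b_i$ for all $u$ and $i$. It \emph{decodes} $\theta$ if, whenever the MAP set is unique, $o_i$ is positive on that set and negative off it. Let $W_L(\theta)$ be the least total width of a network with at most $L$ layers that decodes $\theta$, and let $W(\theta)=\min_LW_L(\theta)$.

All our lower bounds hold for decoding with arbitrary continuous maps. All our upper bounds are attained by ReLU networks that simulate the factor.

\subsection{Budget Factors}

The plan is as follows. We first bound the width from below by the number of ways in which MAP sets can tie. We then characterize single layers. Finally we build a two-layer network, whose first layer makes a short list of candidates and whose second layer reads their inputs.

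Put $v_j=(u_j)_+$. By \eqref{eq:msg}, the message of $B_{n,k}$ to $i$ is minus the $k$-th largest $v_j$ with $j\ne i$. For any vector $v$, the $r$-th largest entry after deleting $v_i$ is
\begin{equation}\label{eq:delete}
v_{(r)}+v_{(r+1)}-\min\{v_{(r)},\max\{v_i,v_{(r+1)}\}\}.
\end{equation}
So it suffices to tell every variable the two numbers $v_{(k)}$ and $v_{(k+1)}$.

\paragraph{Ties} A channel can name its highest bidder, so one might expect $O(k)$ channels to be enough. However, an adversary can lower that bidder's input very slightly. The variable then leaves the MAP set but, by continuity, keeps winning the channel. Developing this observation gives a bound for any factor.

\begin{proposition}\label{prop:ties}
Let $\theta$ be any factor. Suppose that at some input there are $N\geq 1$ inclusion-minimal MAP sets of size at most $k$. Then $W(\theta)\ge\log N-k$.
\end{proposition}

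\paragraph{One Layer} With a single layer, the variables that tie for the highest bid in a channel act as a pool. Nonlinear bids turn out to give no advantage over pools, as long as $t(n,k)\le n-k$.

\begin{proposition}\label{prop:one}
For $1\le k<n$, we have $\min\{t(n,k),\,n-k\}\le W_1(B_{n,k})\le t(n,k)$.
\end{proposition}

\paragraph{Two Layers} Far fewer pools are needed if a few false candidates are tolerated. The next lemma is standard in two-stage group testing. We include its short proof to fix the constant.

\begin{lemma}[cf.\ \citep{dgv}]\label{lem:list}
For $k\ge1$ and $n\ge2k+1$ there are $\lceil3\log(\binom nk\binom n{k+1})\rceil$ pools such that, for all disjoint $S,R\subseteq[n]$ with $|S|=k$ and $|R|=k+1$, some pool meets $R$ and misses $S$.
\end{lemma}

These pools leave at most $2k$ candidates, and we would like to give each one a channel in the second layer. The candidates change with the input, and their values may lie on very different scales. Listing them by index or by value is discontinuous. The following proposition provides a continuous assignment. In it, $c_i$ is a publicly known upper bound on the number that variable $i$ has to send.

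\begin{proposition}\label{prop:route}
For $1\le m\le n$ there are nonnegative functions $G_{i\nu}(c)$, for $i\in[n]$ and $\nu\in[6m]$, computed by a ReLU network of size polynomial in $n$, with the following properties. For every $c\in\R^n_{\ge0}$ with at most $m$ nonzero entries,
\begin{enumerate}
\item[(i)] for each $\nu$, at most one $i$ has $G_{i\nu}(c)>0$;
\item[(ii)] for each $i$, some $\nu$ has $G_{i\nu}(c)\ge c_i$.
\end{enumerate}
\end{proposition}

Using these functions as gates on the second layer gives a selection network.

\begin{proposition}\label{prop:select}
Let $1\le k<n$, and let variable $j$ hold $v_j\ge0$. Two ReLU layers of polynomial size and total width $O(k\log(en/k))$ give every variable the vector $(\max\{v_j,v_{(k+1)}\})_{j\in[n]}$. For $k<n/2$ the total width is at most $3\log(\binom nk\binom n{k+1})+12k+2$.
\end{proposition}

Together with \eqref{eq:delete}, this simulates the budget factor. For the lower bound, apply Proposition~\ref{prop:ties} at $u=(1,\dots,1)$, where the MAP sets are all the $k$-sets. For $k<n/2$ we have $\binom nk\ge\binom{2k+1}k\ge3^k$, so $k\le\frac23\log\binom nk$. We obtain our first main result.

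\begin{theorem}\label{thm:budget}
For $1\le k<n/2$,
\[
\tfrac13\log\tbinom nk\le\log\tbinom nk-k\le W(B_{n,k})\le W_2(B_{n,k})\le3\log\Big(\tbinom nk\tbinom n{k+1}\Big)+12k+2 .
\]
Thus $W_L(B_{n,k})=\Theta(k\log(n/k))$ for every $L\ge2$, while $W_1(B_{n,k})=t(n,k)$ whenever $t(n,k)\le n-k$.
\end{theorem}

For $k=\lceil\sqrt{2n}\,\rceil$ and large $n$ we have $t(n,k)=n$. One layer then needs $n-k$ channels, and two layers need $O(\sqrt n\log n)$. The construction also runs on all factors of a graph at once.

\begin{corollary}\label{cor:graph}
Let $1\le k\le n$. Consider a binary factor graph with variable degrees at most $\Delta$, whose factors are pairwise factors or budget factors of order at most $n$ and budget at most $k$. Then $T$ iterations of Max-Product are computed exactly by $2T$ FGNN layers and a linear readout. The factor features have dimension $w=O(k\log(en/k))$ and the variable features have dimension $O(\Delta w)$.
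\end{corollary}

\subsection{General Cardinality Factors}

Let $n\ge2$ and $F:\{0,\dots,n\}\to\R$. Let $\kappa$ be the least nonnegative integer for which there is an affine function $\lambda$ with
\[
F(s)\le\lambda(s)\quad\text{for all }s,\qquad F(s)=\lambda(s)\quad\text{whenever }\kappa\le s\le n-\kappa .
\]
If $\kappa=0$, the variables are independent and no channel is needed. If $1\le\kappa<n/4$, then $\lambda$ is unique. In that case let $\gamma$ be the largest number of consecutive integers at which $F<\lambda$, so that $1\le\gamma\le\kappa$.

The two parameters measure different tasks. The network has to count the positive and the negative inputs up to about $\kappa$. It then has to choose up to $\gamma$ variables to flip. Counting costs a number of channels linear in $\kappa$, and choosing costs an extra logarithm.

\begin{proposition}\label{prop:linear}
We have $W(F)\ge\min\{\kappa,(n-1)/3\}$. If $1\le\kappa<n/4$, then also $W(F)\ge\frac14\gamma\log(n/\gamma)$.
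\end{proposition}

To count without paying a logarithm, we first find a scale $\delta$ such that few inputs are smaller than $\delta$ in magnitude. The variables then announce their indices in units of $\delta$. This carries no information when $\delta=0$, but in that case all messages vanish.

\begin{proposition}\label{prop:upper}
Let $1\le\kappa<n/4$. Then $F$ is simulated by
\begin{enumerate}
\item[(a)] two ReLU layers of polynomial size and total width $O(\kappa\log(n/\kappa))$;
\item[(b)] $O(\kappa)$ ReLU layers of total width $O(\kappa+\gamma\log(n/\gamma))$.
\end{enumerate}
\end{proposition}

In (b) we make no claim on the size of the readout. Since $n$ channels always suffice, the two propositions give the classification.

\begin{theorem}\label{thm:card}
For every cardinality factor that is not affine,
\[
W(F)=\begin{cases}\Theta\big(\kappa+\gamma\log(n/\gamma)\big)&\text{if }\kappa<n/4,\\[2pt] \Theta(n)&\text{if }\kappa\ge n/4.\end{cases}
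\]
If $F$ is concave, then $W_2(F)=\Theta(W(F))$.
\end{theorem}

For the last claim, suppose $\kappa<n/4$. By minimality, $F<\lambda$ at $\kappa-1$ or at $n-\kappa+1$. By concavity $F$ stays below $\lambda$ from there to the end of the range, so $\gamma=\kappa$.

\section{Examples}

Table~\ref{tab:ex} applies the theorems to some common potentials. The way a budget is softened matters: a hinge penalty keeps the width logarithmic in $n$, while a flat penalty makes it linear.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Factor & $F(s)$ & Parameters & Total width\\
\midrule
Budget & $0$ if $s\le k$, else $-\infty$ & -- & $\Theta(k\log(n/k))$\\
Hinge penalty & $-(s-k)_+$ & $\kappa=\gamma=k$ & $\Theta(k\log(n/k))$\\
Penalty on one count & $-\mathbf 1[s=k]$ & $\kappa=k+1,\ \gamma=1$ & $\Theta(k+\log n)$\\
Flat penalty & $-\mathbf 1[s>k]$ & $\kappa\ge n/4$ & $\Theta(n)$\\
Reward for all ones & $\mathbf 1[s=n]$ & $\kappa\ge n/4$ & $n-1$ or $n$\\
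\bottomrule
\end{tabular}
\caption{Optimal total width at unrestricted depth, for $1\le k<n/4-1$. The last row uses Lemma~\ref{lem:sum}.}\label{tab:ex}
\end{table}

\paragraph{Rank} In log space a rank-1 tensor is an affine function of the states. The last factor in the table equals $\max\{0,|S|-n+1\}$, so it has rank two, yet it needs linear width. The budget factor has rank at least $\binom nk$. Indeed, if an affine $a\le B_{n,k}$ vanished at two distinct $k$-sets $S,S'$, then $0=a(S)+a(S')=a(S\cup S')+a(S\cap S')=-\infty$. Its width is only $\Theta(\log\binom nk)$.

\paragraph{Other Factors} Proposition~\ref{prop:ties} needs no symmetry. The factor that constrains the edges of $K_m$ to form a spanning tree has $W\ge(m-2)\log m-m+1$. The perfect matching factor on $K_{m,m}$ has $W\ge\log m!-m$.

\section{Conclusion}

We determined, up to constants, how many coordinates an FGNN must aggregate for exact inference on any budget or cardinality factor. For budget factors, spending two layers on each Max-Product iteration can save a polynomial factor in width, and spending more saves only a constant.

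The lower bounds concern exact inference. The logarithmic terms come from inputs close to ties, so they do not limit the average accuracy of a trained network. The width needed at a fixed error tolerance remains open, as does the leading constant in Theorem~\ref{thm:budget}.

\newpage
\appendix
\begin{center}\Large\textbf{Supplementary File}\end{center}

\section{Proof of propositions on budget factors}

In the lower bounds for arbitrary depth, we list the channels as $g_1,\dots,g_W$ in the order of their layers. Thus $g_r=\max_i\phi_{r,i}(u_i,g_1,\dots,g_{r-1})$. All bids, channels and outputs are continuous functions of $u$.

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Take a decoding network of total width $W$. Absorb the given input into $\theta$, so that it becomes $u=0$. Choose $\eta>0$ so that every MAP set at an input in $(-\eta,0]^n$ is also a MAP set at $0$.

\emph{The state.} We maintain a nonempty subfamily $\Fcal$ of the $N$ given sets, together with sets $K$ and $T$ such that $K\subseteq S\subseteq T$ for all $S\in\Fcal$. We also maintain a nonempty open set $Z\subseteq(-\eta,0)^{[n]\setminus T}$ and a number $\varepsilon\in(0,\eta]$. An input $u=(u_T,z)$ is \emph{admissible} if $z\in Z$, $u_T\in(-\varepsilon,0]^T$, and $u$ vanishes on some member of $\Fcal$. Its \emph{base point} is $(0,z)$, which is also admissible. The invariant after $r$ steps is:
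\begin{equation}\label{eq:inv}
\text{$g_1,\dots,g_r$ have the same values at each admissible input as at its base point.}
\end{equation}
Initially $\Fcal$ contains all $N$ sets, $K=\emptyset$, $T=[n]$, $\varepsilon=\eta$, and $Z$ is a single point.

Shrinking $\Fcal$, $Z$ or $\varepsilon$ preserves \eqref{eq:inv}. We need one more operation. To \emph{lower} a set $A\subseteq T$ that some member of $\Fcal$ misses, keep only the members that miss $A$, replace $T$ by $T\setminus A$, and replace $Z$ by $Z\times(-\varepsilon,0)^A$. A new admissible input and its new base point were both admissible before, with the same old base point. So lowering preserves \eqref{eq:inv} as well.

\emph{One step.} Assume \eqref{eq:inv} and consider channel $r+1$. On admissible inputs the bid of $i$ is
\[
h_i(u_i,z)=\phi_{r+1,i}\big(u_i,g_1(0,z),\dots,g_r(0,z)\big).
\]
Let $A(z)$ be the set of highest bidders at $(0,z)$. Choose $z_0\in Z$ minimizing $|A(z_0)|$, and put $A=A(z_0)$. Shrink $\varepsilon$, and shrink $Z$ around $z_0$, so that on all admissible inputs every bid from $A$ exceeds every bid from outside $A$. Then $A(z)\subseteq A$, and minimality gives $A(z)=A$ for all $z\in Z$. Define
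\[
B=\{i\in A\cap T:\ h_i(s,z)>h_i(0,z)\text{ for some }s\in(-\varepsilon,0),\ z\in Z\}.
\]
While some $i\in B\setminus K$ lies in at least half of the members of $\Fcal$, keep only those members and add $i$ to $K$. When this stops, there are two cases.

\emph{Case 1: there is an $i\in B\setminus K$.} More than half of the members miss $i$, and we lower $\{i\}$. Let $(s,z)$ witness $i\in B$. At the new base point with coordinates $z$ and $u_i=s$, the bid of $i$ is strictly the highest. Shrink $\varepsilon$, and shrink the new $Z$ around that point, so that $i$ wins on all admissible inputs. The channel now depends only on coordinates outside the new $T$.

\emph{Case 2: $B\subseteq K$.} Admissible inputs vanish on $K$. Hence on an admissible input no bid from $A$ exceeds $g_{r+1}(0,z)$, and so no bid at all does. There are three possibilities.
\begin{itemize}
\item If $A\not\subseteq T$, a variable in $A\setminus T$ always bids $g_{r+1}(0,z)$, and we do nothing.
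\item If $A\subseteq T$ and at least half of the members meet $A$, keep only those. Each admissible input then vanishes at some $i\in A$, and this $i$ bids $g_{r+1}(0,z)$.
\item Otherwise lower $A$. The winner always lies in $A$, so the channel depends only on coordinates outside the new $T$.
\end{itemize}
In every case \eqref{eq:inv} now holds for $r+1$.

\emph{The count.} Each addition to $K$ keeps at least half of $\Fcal$. There are at most $k$ additions in total, because $K$ is contained in a set of size at most $k$. Apart from these, each step keeps at least half of $\Fcal$. So after the last step $|\Fcal|\ge N2^{-W-k}$.

Suppose that two distinct sets $S,S'$ remain. Both are minimal MAP sets, so there is an $i\in S\setminus S'$. Fix $z\in Z$. For $0<a<\varepsilon$, let $u^{S,a}$ be $0$ on $S$, $-a$ on $T\setminus S$, and $z$ elsewhere. This input is negative off $S$, so its MAP sets are the MAP sets at $0$ that lie inside $S$. By minimality the only one is $S$. Now \eqref{eq:inv} and $u^{S,a}_i=0$ give
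\[
o_i(0,z)=o_i(u^{S,a})>0 .
\]
In the same way $S'$ is the unique MAP set at $u^{S',a}$, so $o_i(u^{S',a})<0$. Letting $a\to0$ gives $o_i(0,z)\le0$, a contradiction. Hence $N2^{-W-k}\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
\emph{Upper bound.} Let $v_i=(u_i)_+$, and use one channel for each pool of a $k$-disjunct family. Members of the pool bid $v_i$ and the other variables bid $0$. Every variable can then compute
\begin{equation}\label{eq:bar}
\bar v_j=\min_{\text{pools }A\ni j}\ \max_{l\in A}v_l\ \ge\ v_j\qquad(j\in[n]).
\end{equation}
Let $S$ index $k$ largest entries of $v$. Some pool contains $j$ and misses $S\setminus\{j\}$, so $\bar v_j\le\max\{v_j,v_{(k+1)}\}$. Thus $\bar v_{(r)}=v_{(r)}$ for $r\le k+1$, and \eqref{eq:delete} gives the messages.

\emph{Lower bound.} Take a decoding layer with $w\le n-k-1$ channels $g_r=\max_i\phi_{r,i}(u_i)$. We construct a $k$-disjunct family of at most $w$ pools.

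Let $A_r$ be the set of highest bidders in channel $r$ at $\mathbf 1=(1,\dots,1)$. Choose $\eta\in(0,1)$ so that on $(1-\eta,1]^n$, for every $r$, all bids from $A_r$ exceed all other bids. By the pigeonhole principle, each $i$ has a set $D_i\subseteq(1-\eta,1)$ accumulating at $1$ on which the set $\{r:\phi_{r,i}(s)>\phi_{r,i}(1)\}$ does not depend on $s$. Put
\[
B_r=\{i\in A_r:\ \phi_{r,i}(s)>\phi_{r,i}(1)\text{ for }s\in D_i\}.
\]
Form $Y$ by choosing one element from each nonempty $B_r$.

Let $b\notin Y$, and let $S$ be a $k$-set disjoint from $Y\cup\{b\}$. We claim that some $r$ has $B_r=\emptyset$, $b\in A_r$ and $A_r\cap S=\emptyset$. Suppose not. Let $u$ be $1$ on $S\cup\{b\}$, with $u_i\in D_i$ elsewhere. Obtain $u'$ from $u$ by moving $u_b$ to a point of $D_b$ close to $1$. Every channel has the same value at $u$ and $u'$:
\begin{itemize}
\item If $B_r\ne\emptyset$, an element of $Y\cap B_r$ bids more than $g_r(\mathbf 1)\ge\phi_{r,b}(1)$. So $b$ loses at both inputs, once $u'_b$ is close enough to $1$.
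\item If $b\notin A_r$, then $b$ loses at both inputs.
\item If $B_r=\emptyset$ and $A_r$ meets $S$, then no bid exceeds $g_r(\mathbf 1)$, and a member of $S$ bids this value at both inputs.
\end{itemize}
Take $i\in S$. The unique MAP set at $u'$ is $S$, so $o_i(u)=o_i(u')>0$. But decreasing coordinate $i$ of $u$ by any positive amount makes $(S\cup\{b\})\setminus\{i\}$ the unique MAP set. By continuity $o_i(u)\le0$. This contradiction proves the claim.

Now take the pools $\{y\}$ for $y\in Y$, and $A_r\setminus Y$ for those $r$ with $B_r=\emptyset$. There are at most $w$ of them. An element of $Y$ has a pool of its own. For $b\notin Y$ and a set $S_0$ of at most $k$ other elements, extend $S_0\setminus Y$ to a $k$-set $S$ disjoint from $Y\cup\{b\}$. This is possible because $n-|Y|-1\ge k$. The claim gives a pool that contains $b$ and misses $S_0$. Hence $w\ge t(n,k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:list}]
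Put each element into each pool independently with probability $1/(k+1)$. A pool misses $S$ and meets $R$ with probability at least $e^{-1}(1-e^{-1})>1-2^{-1/3}$. There are at most $\binom nk\binom n{k+1}$ pairs $(S,R)$. By the union bound, the probability that some pair is not served is less than $1$.
\end{proof}

The next proof groups the entries of $c$ by scale. Each entry receives an interval on a line, whose length grows continuously from $0$ to $1$ as the entry enters a scale. Channels are fixed points on the line, and a variable owns the points inside its intervals. Neighboring scales overlap, so we use three copies of the line.

\begin{proof}[Proof of Proposition~\ref{prop:route}]
Define the scales $\sigma_1=c_{(1)}$ and $\sigma_r=\min\{\sigma_{r-1}/2,\,c_{(r)}\}$ for $2\le r\le m$. For $r\in[m]$, $j\in[n]$ and $0\le i\le n$, put
\begin{gather*}
\alpha_{rj}=\min\{\sigma_r,(2c_j-\sigma_r)_+\},\qquad
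\beta_{rj}=\min\{\sigma_r,(c_j/2-\sigma_r)_+\},\\
\Lambda_{r,i}=\sum_{j\le i}\alpha_{rj}+\sum_{j>i}\beta_{rj}.
\end{gather*}
Index the $6m$ channels by $\nu=(a,p)$, where $a\in\{0,1,2\}$ and $p\in\{\frac14,\frac34,\dots,m-\frac14\}$. Define
\begin{equation}\label{eq:gate}
G_{i\nu}(c)=8\max_{r\equiv a\ (\mathrm{mod}\ 3)}\big(\min\{p\sigma_r-\Lambda_{r,i-1},\ \Lambda_{r,i}-p\sigma_r\}\big)_+ ,
\end{equation}
where an empty maximum is $0$. These formulas use sorting and polynomially many linear operations, minima and maxima. So they form a ReLU network of polynomial size.

If $\sigma_r=0$, the $r$-th term of \eqref{eq:gate} vanishes. If $\sigma_r>0$, it is positive exactly when $p$ lies in the open interval
\[
I_{ri}=(\Lambda_{r,i-1}/\sigma_r,\ \Lambda_{r,i}/\sigma_r).
\]
We have $0\le\beta_{rj}\le\alpha_{rj}\le\sigma_r$, and $\alpha_{rj}=0$ when $c_j=0$. So for fixed $r$ the intervals $I_{ri}$ are disjoint and lie in $[0,m]$.

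(i) Let $r'\ge r+3$ and $\sigma_{r'}>0$. If $\alpha_{rj}>0$, then $c_j>\sigma_r/2\ge4\sigma_{r'}$, and so $\beta_{r'j}=\sigma_{r'}$. Hence $\alpha_{rj}/\sigma_r\le\beta_{r'j}/\sigma_{r'}$ for all $j$. Summing over $j$ gives $\Lambda_{r,n}/\sigma_r\le\Lambda_{r',0}/\sigma_{r'}$, so all intervals of scale $r$ lie to the left of all intervals of scale $r'$. Thus $p$ lies in at most one interval $I_{ri}$ with $r\equiv a$.

(ii) We may assume $c_i>0$, so that $c_i=c_{(q)}$ for some $q\le m$. Let $r$ be least with $\sigma_r\le c_i$. Then $r\le q$, because $\sigma_q\le c_{(q)}$. Either $\sigma_r=c_{(r)}\ge c_i$, or $\sigma_r=\sigma_{r-1}/2>c_i/2$. In both cases $\sigma_r\le c_i\le2\sigma_r$. It follows that $\alpha_{ri}=\sigma_r>0$ and $\beta_{ri}=0$, so $I_{ri}$ has length $1$. It therefore contains one of the points $p$ at distance at least $\frac14$ from both ends. For $\nu=(r\bmod3,\,p)$ we get $G_{i\nu}(c)\ge2\sigma_r\ge c_i$.
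\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:select}]
If $n\le2k$, give each variable its own channel. Otherwise, the first layer uses the pools of Lemma~\ref{lem:list} and the pool $[n]$. Every variable computes $\bar v$ as in \eqref{eq:bar}.

At most $2k$ entries of $\bar v$ exceed $v_{(k+1)}$. To see this, let $S$ index $k$ largest entries of $v$. If there were more such entries, $k+1$ of them would have indices forming a set $R$ disjoint from $S$. Some pool meets $R$ and misses $S$. Its maximum is at most $v_{(k+1)}$, contradicting \eqref{eq:bar}.

Hence $\tau=\bar v_{(2k+1)}$ satisfies $\tau\le v_{(k+1)}$. Put $c_j=(\bar v_j-\tau)_+$ and $y_j=(v_j-\tau)_+\le c_j$. The vector $c$ is known to all variables and has at most $2k$ nonzero entries. Apply Proposition~\ref{prop:route} with $m=2k$, and let the second layer have the $12k$ channels
\[
g_\nu=\max_j\min\{y_j,G_{j\nu}(c)\}.
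\]
By (i), $\min\{g_\nu,G_{j\nu}(c)\}=\min\{y_j,G_{j\nu}(c)\}$ for all $j$ and $\nu$. By (ii), the maximum of this quantity over $\nu$ is $y_j$. Every variable thus obtains the vector with entries $y_j+\tau=\max\{v_j,\tau\}$. Its $(k+1)$-th largest entry is $v_{(k+1)}$, and taking the maximum with that entry gives the required vector.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Use one-hot edge features, so that each edge can apply its own map. Variable $i$ stores its unary potential and has one block of coordinates for each incident factor $c$, holding the current message from $c$. Its input to $c$ is a linear function of this feature.

Two VF modules run the network of Theorem~\ref{thm:budget} at every budget factor, or the first case of Proposition~\ref{prop:select} if the budget is at least half the order. A vacuous budget sends zero messages. A pairwise factor collects the positive and negative parts of its two inputs in four channels. The first FV module appends the channels of $c$ to block $c$. The second overwrites that block with the new message from $c$.

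Numbers in blocks are stored as positive and negative parts, and each edge sends $0$ to the other blocks. The maximum over factors is then a concatenation, as in the lossless aggregation lemma of \citep{zwl}. The unary potential is kept by sending it unchanged along every edge. The final beliefs are linear in the features.
\end{proof}

\section{Proof of propositions on cardinality factors}

We use three simple reductions. First, subtracting an affine function from $F$ amounts to shifting all inputs, and changes neither the beliefs nor the width. Second, exchanging the two states replaces $F(s)$ by $F(n-s)$ and preserves the width.

Third, let $M>2\max|F|$. A variable with input at least $M$ is in state $1$ in every maximizer, and one with input at most $-M$ is in state $0$. So clipping the inputs to $[-M,M]$ does not change the messages. In particular $n$ channels suffice: in channel $i$, variable $i$ bids its clipped input plus $M$ and the others bid $0$. We can also fix $p$ inputs at $M$ and $n-q$ inputs at $-M$, where $p<q$, and let one remaining variable place their bids. This gives
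\begin{equation}\label{eq:window}
W(F)\ge W(F'),\qquad\text{where }F'(s)=F(p+s)\text{ on }q-p\text{ variables}.
\end{equation}

\begin{lemma}\label{lem:sum}
Let $m\ge2$, $F(0)=F(m)=0$, and $F(s)<0$ for $0<s<m$. Then this factor on $m$ variables has $W(F)\ge m-1$.
\end{lemma}

\begin{proof}
On a small open cube around $0$, the unique MAP set is $[m]$ if $\sum_ju_j>0$ and $\emptyset$ if $\sum_ju_j<0$. Let $H$ be the hyperplane $\sum_ju_j=0$, and suppose that $W\le m-2$ channels suffice. We maintain a box $U$ in the cube that meets $H$. Each of its coordinates is either fixed or free in an open interval. After $r$ steps, at most $r$ coordinates are fixed and $g_1,\dots,g_r$ are constant on $U$.

Let $r<W$, so that at least three coordinates are free. On $U$, the bid of each $j$ in channel $r+1$ depends only on $u_j$. The sets on which the various $j$ are highest bidders form a finite closed cover of $U\cap H$. So for some $j$ this set contains a nonempty relatively open set $O\subseteq U\cap H$. Pick $v\in O$ and fix $u_j=v_j$.

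At least two coordinates remain free. Any free coordinate $l$ can therefore be moved slightly from $v_l$ while staying in $O$, by compensating in another free coordinate. Hence the bid of $l$ is at most that of $j$ for all $u_l$ near $v_l$. The same inequality holds for the fixed coordinates. Shrinking the free intervals around $v$ makes $g_{r+1}$ constant.

At the end, two coordinates $l,l'$ are still free and all channels are constant on $U$. Start from a point of $U\cap H$ and move $u_l$ to either side. The output $o_{l'}$ does not change, but its sign is required to.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Take a decoding network of total width $W<(n-1)/3$. We show that $\kappa\le W$.

We first claim that $d_s=F(s+1)-F(s)$ is constant for $W\le s\le n-1-W$. Otherwise there are $s,s'$ in this range and a number $\tau$ with $d_s+\tau>0>d_{s'}+\tau$. Fix $u_n=\tau$ and restrict the other inputs to $\{-M,M\}$. Process the channels in order. For each one, choose a variable and a still allowed input that give the highest possible bid, and fix the variable to that input. The channel is then constant on the remaining inputs.

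At most $W$ of the first $n-1$ variables get fixed. So there remain inputs with exactly $s$, and with exactly $s'$, of these variables at $M$. Both have unique MAP sets, and variable $n$ belongs to the first but not the second. Its output is the same at both, which proves the claim.

Thus $F$ agrees with an affine function $\lambda$ on $[W,n-W]$. If $F\le\lambda$ everywhere, then $\kappa\le W$. Suppose not, and let $\hat F$ be the least concave majorant of $F$. We have $F(s)<\hat F(s)$ for $W<s<n-W$. Indeed, at a point of equality a supporting line of $\hat F$ would have to be $\lambda$, giving $F\le\lambda$.

Since $F=\hat F$ at $0$ and $n$, there are consecutive points of equality $p\le W$ and $q\ge n-W$. Between them $F$ lies strictly below its chord. Subtracting the chord and using \eqref{eq:window} and Lemma~\ref{lem:sum} gives $W\ge q-p-1\ge n-2W-1$. This contradicts $W<(n-1)/3$.

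For the second bound, normalize $\lambda=0$. Exchanging states if necessary, there is a $p$ with $p+\gamma\le\kappa$ such that $F<0$ on $p,\dots,p+\gamma-1$ and $F(p+\gamma)=0$. Apply \eqref{eq:window} with $q=n$. At input $0$, all $\gamma$-subsets of the remaining $n-p\ge3n/4$ variables are minimal MAP sets. Since $n/\gamma>4$, Proposition~\ref{prop:ties} gives
\[
W(F)\ge\log\binom{n-p}\gamma-\gamma\ge\gamma\log\frac{3n}{8\gamma}\ge\frac\gamma4\log\frac n\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Normalize $\lambda=0$ and clip the inputs to $[-M,M]$. It suffices to compute the messages. By adding a constant, we can apply Proposition~\ref{prop:select} to any continuous piecewise linear function of the individual inputs, or to its negative.

Fix $i$. Let $z_1\ge\dots\ge z_{n-1}$ be the other inputs, let $Z_s=z_1+\dots+z_s$, and let $P$ be the number of positive $z_r$. Then
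\begin{equation}\label{eq:sorted}
\mu_i=D_1-D_0,\qquad D_e=\max_{0\le s\le n-1}\big[F(s+e)-C_s\big],\qquad C_s=Z_P-Z_s\ge0 .
\end{equation}
If $\kappa\le P\le n-1-\kappa$, then $D_0=D_1=0$ and $\mu_i=0$.

\medskip
(a) If $z_\kappa\le0$, both maxima are attained at $s\le\kappa$, and $\mu_i$ depends only on $z_1,\dots,z_\kappa$. If $z_{n-\kappa}\ge0$, both are attained at $s\ge n-1-\kappa$, and $\mu_i$ depends only on $z_{n-\kappa},\dots,z_{n-1}$. In the remaining case $\mu_i=0$. So $\mu_i$ is unchanged if $z_{\kappa+1},\dots,z_{n-\kappa-1}$ are all replaced by $z_\kappa$.

Two parallel copies of Proposition~\ref{prop:select} give the $\kappa+1$ largest and the $\kappa+1$ smallest inputs. Variable $i$ applies \eqref{eq:delete} at both ends and fills the middle with $z_\kappa$. It then evaluates $\mu_i=\max_s[F(s+1)+Z_s]-\max_s[F(s)+Z_s]$.

\medskip
(b) \emph{What the message depends on.} Let $\delta$ be the $2\gamma$-th smallest of the numbers $|u_j|$. Call the positive entries one \emph{side} and the nonpositive entries the other. For $s<P$ (respectively $s>P$), the cost $C_s$ is the sum of the $|s-P|$ smallest magnitudes on the positive (respectively nonpositive) side of $z$. Any $\gamma+1$ consecutive integers in $[0,n]$ contain a zero of $F$. So only the terms with $|s-P|\le\gamma$ matter in \eqref{eq:sorted}.

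At least $2\gamma-1$ entries of $z$ have magnitude at most $\delta$, and at least $\gamma$ of these are on one side. So for each $e$, some term of \eqref{eq:sorted} involves only magnitudes at most $\delta$ and has value at least $-\gamma\delta$. If $\delta=0$, this gives $\mu_i=0$. Assume from now on that $\delta>0$.

Capping all magnitudes at $\gamma\delta$ leaves that term unchanged. Every term that it does change is at most $-\gamma\delta$ both before and after. So the cap does not change $D_e$. Since variable $i$ can delete its own entry, $\mu_i$ is determined by $u_i$ and the following data about $u$:
\begin{enumerate}
\item[(I)] the $\gamma+1$ smallest magnitudes on each side, capped at $\gamma\delta$, and padded with $\gamma\delta$ if there are fewer;
\item[(II)] the number of positive entries, or else the fact that at least $\kappa+1$ entries are positive and at least $\kappa+1$ are negative (in which case $\mu_i=0$).
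\end{enumerate}

\emph{Obtaining (I).} Let $\rho(x)=\max\{x,-(\gamma+1)x\}\ge|x|$, and let $\tau^\pm$ be the $3\gamma$-th smallest of the numbers $\rho(\pm u_j)$. Then $\tau^\pm\ge\delta$. Three copies of Proposition~\ref{prop:select}, with $O(\gamma\log(n/\gamma))$ channels, give
\[
\min\{|u_j|,\delta\},\qquad\min\{\rho(u_j),\tau^+\},\qquad\min\{\rho(-u_j),\tau^-\}\qquad(j\in[n]).
\]
The first vector determines $\delta$, the set $E=\{j:|u_j|<\delta\}$, and $|u_j|$ for $j\in E$. For $j\in E$, the second vector has entry $|u_j|$ exactly when $u_j\ge0$. So $u$ is known on $E$.

Since $|E|\le2\gamma-1$, the $\gamma+1$ smallest values of $\rho(u_j)$ with $j\notin E$ are at most $\tau^+$, and hence are known. For $j\notin E$, we have $\rho(u_j)=u_j$ if $u_j$ is positive, and $\rho(u_j)>\gamma\delta$ otherwise. Together with the entries in $E$, this gives (I) on the positive side. The third vector handles the other side in the same way.

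\emph{Obtaining (II).} Put $p_0=(n+1)\delta$. For $r=1,\dots,\kappa+1$, add the channels
\begin{align*}
p_r&=\max_j\ \min\big\{j\delta,\ n(u_j)_+,\ 2n(p_{r-1}-j\delta)_+\big\},\\
q_r&=\max_j\ \min\big\{(u_j)_+,\ 4\big(\delta/2-|p_r-(j+\tfrac14)\delta|\big)_+\big\}.
\end{align*}
The index $j$ is a constant for variable $j$, so the bids are piecewise linear. If $p_r>0$, a highest bidder $j_r$ satisfies $u_{j_r}>0$ and $p_r\le j_r\delta<p_{r-1}$. So if $p_{\kappa+1}>0$, then $j_1>\dots>j_{\kappa+1}$, and at least $\kappa+1$ entries are positive.

Suppose instead that $p_{\kappa+1}=0$. Let $u_j\ge\delta$, and take the least $r$ with $p_r<(j+\frac12)\delta$. Then $r\ge1$ and $p_{r-1}\ge(j+\frac12)\delta$, so $j$ bids exactly $j\delta$ in channel $p_r$. Hence
\[
j\delta\le p_r<(j+\tfrac12)\delta .
\]
Conversely, suppose these inequalities hold for some $j$ and $r$. In $q_r$, the second argument of the minimum is then at least $\delta$ for $j$ and zero for all other variables. So $q_r\ge\delta$ exactly when $u_j\ge\delta$. The channels thus determine $\{j:u_j\ge\delta\}$. With the known entries in $E$, they determine the number of positive entries.

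Run the same scan on $-u$. If either scan ends at $0$, the number of positive entries is known. Otherwise the second alternative in (II) holds. The two scans use $4(\kappa+1)$ channels and $O(\kappa)$ layers.

\emph{The readout.} We have shown that $\mu_i$ is constant on the fibers of the map $\Gamma$ sending $u\in[-M,M]^n$ to $u_i$ and all channel values. Write $\mu_i=\psi\circ\Gamma$. Cover the cube by finitely many polytopes on which both $\Gamma$ and $\mu_i$ are affine. Then $\psi$ is affine on the image of each polytope. So $\psi$ is continuous and piecewise linear on the union of these images, which is a compact polyhedron.

Triangulate a larger cube so that this polyhedron is a subcomplex in its interior, with $\psi$ affine on each simplex of the subcomplex. Assign $0$ to all other vertices, interpolate linearly, and extend by $0$ outside the cube. The result is a continuous piecewise linear function with finitely many pieces. Every such function is computed exactly by a ReLU network \citep{arora}.
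\end{proof}

\end{document}
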